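# How Many Normals Does an Independent Metropolis-Hastings Sampler Need? An Exact Trade-off for Regression Posteriors with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive independent Metropolis-Hastings samplers often propose from a mixture of normals, because such mixtures can approximate any density. We determine what a mixture of a given size can achieve in high dimensions. The targets are posteriors of regression models with a smooth, skewed, log-concave likelihood, such as logit and probit. There are $n$ observations, $d$ standard normal covariates and a normal prior, and $cn^{2/3}\le d\le n^{1-\epsilon}$. For $\log N=O(d^2/n)$ we find the first order asymptotics of the largest equilibrium acceptance rate, and of the smallest variational Kullback-Leibler divergence, over all mixtures of $N$ normals. Both are governed by one explicit function of $n\log N/d^2$, the distance from a point to an ellipse. To first order, $\exp\{o(d^2/n)\}$ components are no better than one. When $d$ is of order $n^{2/3}$, the acceptance rate can tend to one if and only if $\log N/\sqrt d\to\infty$. On the scale considered, all the gain comes from letting the covariance matrix vary across components.

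## 1 Introduction

An independent Metropolis-Hastings sampler works well only if its proposal approximates the whole target. Giordani and Kohn (2008) build such a proposal by repeatedly fitting a mixture of normals to past draws, and obtain large efficiency gains in models with a few parameters. They distinguish a sampler's *exploring ability* from its *approximating ability*, which is the quality of the proposal once the target has been explored. They also suggest that mixtures do well because they capture local correlations. This article asks how much approximating ability $N$ normal components provide when the dimension is large, and where it comes from.

Three lines of work bear on the question. The first studies samplers. Andrieu and Moulines (2006) and Holden et al. (2009) prove convergence of adaptive independent samplers, and Lee and Neal (2018) study scaling for product targets with a given proposal. These results do not identify how good the best proposal in a family is.

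The second studies posterior approximation in growing dimension. Katsevich (2023) and Katsevich and Rigollet (2024) bound the errors of the Laplace and Gaussian variational approximations by a multiple of $d/\sqrt n$. Katsevich and Katsevich (2026) reach higher dimensions with polynomial transformations of a normal. These papers do not treat mixtures.

The third studies mixture size. Li and Barron (1999) give upper bounds, and Ma et al. (2024) give sharp results for univariate location mixtures. The closest lower bound known to us states that $N$ components improve on the best single component by at most $\log N$ in variational divergence (Jaakkola and Jordan 1998; see also Li et al. 2026). For our targets this requires only that $\log N$ be of order $d^3/n^2$, which is a constant when $d\asymp n^{2/3}$.

We show that the true scale is $\log N\asymp d^2/n$, which is then $\sqrt d$, and we find the whole trade-off on that scale, with constants. The results are for smooth log-concave regression likelihoods with Gaussian covariates and $cn^{2/3}\le d\le n^{1-\epsilon}$. The weights, means and covariances of the mixture are unrestricted, so the bounds apply to every fitting algorithm.

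The argument has three parts. First, the posterior differs from a suitable normal mainly through one cubic polynomial. Second, a mixture can reproduce this cubic by correlating the means of its components with their covariances. Third, doing so necessarily creates a quartic term that the posterior does not have. The optimal mixture balances the missing cubic against the unwanted quartic.

## 2 Measuring approximating ability

For a target $\pi$ and a fixed proposal $q$, the equilibrium acceptance rate is
$$\operatorname{acc}(q)=\iint\min\{\pi(z)q(z'),\pi(z')q(z)\}\,dz\,dz' .$$
We also consider the variational divergence $\mathrm{KL}(q\|\pi)=\int q\log(q/\pi)$. Let $\mathcal M_N$ be the set of mixtures of at most $N$ nonsingular normal densities. This set and both criteria are invariant under affine changes of the parameter.

If the log weight $\log(\pi/q)$ is normal with standard deviation $\tau$, then $\operatorname{acc}(q)=2\Phi(-\tau/\sqrt2)$ and $\mathrm{KL}(q\|\pi)=\tau^2/2$. The first formula is familiar from Pitt et al. (2012). Our results give the smallest effective value of $\tau$ available in $\mathcal M_N$.

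## 3 Some theory for mixture proposals

The data $(x_i,y_i)$, $i=1,\dots,n$, are independent, and $\pi$ is the posterior density of $\theta\in\mathbb R^d$. We assume the following.

**(A1)** $x_i\sim N(0,I_d)$, and given $x_i$ the response has density $\exp\{-L(y,x_i\cdot\theta_0)\}$. Neither $L$ nor $|\theta_0|$ depends on $n$.

**(A2)** $L(y,\cdot)$ is convex, with continuous derivatives of orders two, three and four that are bounded uniformly in both arguments. At $(y_i,x_i\cdot\theta_0)$ we have $E(L'\mid x_i)=0$, $E(L'^2\mid x_i)$ is bounded, and
$$J=EL''>0,\qquad \kappa^2=E\{(L''')^2\}/J^3>0 .$$

**(A3)** The prior is $N(0,v_0I_d)$ with $v_0\ge1/d$.

**(A4)** $cn^{2/3}\le d\le n^{1-\epsilon}$ for some constants $c,\epsilon>0$.

Define
$$\sigma^2=\frac{\kappa^2d^3}{6n^2},\qquad \Lambda=\sigma\sqrt d=\frac{\kappa d^2}{\sqrt6\,n}.$$
For $r\ge0$ let $\mathcal D(r)$ be the disc $\{(\alpha,\beta):\alpha^2+\beta^2\le2r\beta\}$, and let
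$$\rho(r)=\min_{(\alpha,\beta)\in\mathcal D(r)}\Big\{(1-\sqrt3\,\alpha)^2+\tfrac12\beta^2\Big\}^{1/2}.\tag{1}$$
The function $\rho$ is continuous, decreasing and positive. It satisfies $\rho(r)=1-\sqrt3\,r+O(r^2)$ near zero and $\rho(r)\sim1/(6\sqrt2\,r)$ as $r\to\infty$.

Appendix 2 proves the next two theorems. The $o_p(1)$ terms refer to the randomness of the data as $n\to\infty$.

**Theorem 1.** *Assume (A1)–(A4), and suppose that $\log N/\Lambda\to r\in[0,\infty)$. Then*
$$\sup_{q\in\mathcal M_N}\operatorname{acc}(q)=2\Phi\Big(-\{\rho(r)+o_p(1)\}\frac{\sigma}{\sqrt2}\Big),\tag{2}$$
$$\inf_{q\in\mathcal M_N}\mathrm{KL}(q\|\pi)=\{\rho(r)^2+o_p(1)\}\frac{\sigma^2}{2}.\tag{3}$$

**Theorem 2.** *Assume (A1)–(A4), and suppose that $\log N=O(\Lambda)$ and $\log N'=o(\Lambda)$. If $q$ is restricted to mixtures in $\mathcal M_N$ with at most $N'$ distinct covariance matrices, then (2) and (3) hold with $\rho(r)$ replaced by $1$.*

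The value $\rho(0)=1$ is the baseline attained by a single normal. Since $\rho$ is positive and tends to zero, Theorem 1 and monotonicity in $N$ give the following.

**Corollary.** *Assume (A1)–(A4).*

*(a) If $d\asymp n^{2/3}$, the best acceptance rate in $\mathcal M_N$ tends to one in probability if and only if $\log N/\sqrt d\to\infty$.*

*(b) If $d/n^{2/3}\to\infty$ and $\log N/\Lambda\to r<\infty$, the best acceptance rate is $\exp[-\{\rho(r)^2+o_p(1)\}\kappa^2d^3/(24n^2)]$.*

## 4 Construction of the optimal mixtures

Rotate so that $\theta_0$ lies on the first axis. Replace the first coordinate of $x_i$ by an independent standard normal, and scale the result to a unit vector $e_i$. Put
$$s=\sqrt{d/n},\qquad c_i=-\frac{L'''(y_i,x_i\cdot\theta_0)}{\sqrt2\,\kappa J^{3/2}} .$$
The $e_i$ are uniform on the sphere and independent of the $c_i$, which are bounded with $Ec_i^2=1/2$. For $w\in\mathbb R^d$ write $w_{[i]}=e_i\cdot w$. With $H_2(t)=t^2-1$ and $H_3(t)=t^3-3t$, define
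$$R(w)=s\sum_ic_iw_{[i]}e_ie_i^T,\qquad \zeta(z)=s\sum_ic_iH_2(z_{[i]})e_i .$$
The form $u^TR(w)v$ is symmetric in its three arguments, and
$$\zeta(z+v)=\zeta(z)+2R(z)v+R(v)v.\tag{4}$$

Let $\gamma$ be the standard normal density on $\mathbb R^d$. Let $P_0$ be the projection of $|\zeta|^2$ in $L^2(\gamma)$ onto polynomials of degree at most two. The cubic and quartic of the introduction are
$$U(z)=\frac{s}{\sqrt d}\sum_ic_iH_3(z_{[i]}),\qquad W(z)=\frac{|\zeta(z)|^2-P_0(z)}{\sqrt d}.$$
They are of pure Hermite order three and four, and $z\cdot\zeta-\sqrt d\,U$ is linear. We show that $\operatorname{var}U\to3$ and $\operatorname{var}W\to2$ under $\gamma$. We also show that, in suitable affine coordinates, the posterior behaves like a density proportional to $\gamma e^{g_\pi}$, where
$$g_\pi=\sigma U/\sqrt3 .$$

Given $(\alpha,\beta)$ with $\beta>0$, define $b>0$ and $a$ by $b^2=\beta\sigma/\sqrt d$ and $ab=\alpha\sigma/\sqrt d$. Let $\psi(z)=az+b\zeta(z)$. Then
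$$\tfrac12|\psi|^2=g_{\alpha,\beta}+P,\qquad g_{\alpha,\beta}=\sigma(\alpha U+\beta W/2),$$
for a quadratic polynomial $P$. Let $\mathcal C=\{\xi:\|R(\xi)\|\le s^{-1/2}\}$, and give $(z,\xi)$ the joint density proportional to
$$1_{\mathcal C}(\xi)\,\gamma(\xi)\gamma(z)\exp\{\xi\cdot\psi(z)-P(z)\}.\tag{5}$$
Since $\psi$ is quadratic, the conditional density $\phi_\xi$ of $z$ given $\xi$ is normal. The marginal density $q_\infty$ of $z$ is therefore a continuous mixture of normals. Integrating out $\xi$ suggests that it is nearly proportional to $\gamma e^{g_{\alpha,\beta}}$.

Our finite mixture is $q_N=N^{-1}\sum_{j\le N}\phi_{\xi_j}$, with the $\xi_j$ drawn independently from the marginal of $\xi$. This is the random coding device of Wyner (1975). It succeeds once $\log N$ exceeds the information that $z$ carries about $\xi$, which is about
$$(a^2+b^2)d/2=\Lambda(\alpha^2+\beta^2)/(2\beta).$$
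This explains the disc in (1). The expression in braces in (1) is the limit of $\operatorname{var}(g_\pi-g_{\alpha,\beta})/\sigma^2$. The main work in the proof is to show that no other mixture does better.

## 5 Discussion

**Example 1.** Let $d\asymp n^{2/3}$ with $\sigma\to3$, and let $\log N\sim3r\sqrt d$. Evaluating (1) and (2) gives the following limits.

| $r$ | 0 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| $\rho(r)$ | 1 | 0.591 | 0.296 | 0.125 | 0.060 |
| Best acceptance rate | 0.03 | 0.21 | 0.53 | 0.79 | 0.90 |

The first column covers every mixture with polynomially many components.

**Example 2.** Let $d\sim n^{3/4}$. The best mixture with $\exp\{o(\sqrt n)\}$ components has acceptance rate $\exp[-\{1+o_p(1)\}\kappa^2n^{1/4}/24]$, and so does the best single normal.

Theorem 2 makes precise, for these targets, the suggestion that mixtures gain from local correlations. On the scale $\log N\asymp d^2/n$, any first order improvement requires exponentially many different covariance matrices. The results are consistent with the success of small mixtures when only a few parameters are skewed, because here the skewness is spread evenly over $d$ directions.

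The theorems have several limits. They concern a fixed proposal that updates all coordinates at once, and do not cover block updates or non-normal components. When $d/n^{2/3}\to\infty$, they show that an acceptance rate bounded away from zero requires $\log N\gg d^2/n$, but do not say how many components suffice. We do not treat non-Gaussian covariates or $d$ proportional to $n$.

## 6 Applications

### 6.1 Logit and probit models

For the logit model, $L(y,\eta)=\log(1+e^\eta)-y\eta$ and $L'''=p(1-p)(1-2p)$, where $p=1/(1+e^{-\eta})$. Thus (A2) holds whenever $\theta_0\ne0$. For the probit model, $L(y,\eta)=-\log\Phi(y\eta)$ with $y=\pm1$. The derivative bounds follow from the expansion of Mills' ratio. The function $L'''$ is analytic and nonzero at $\eta=0$, so (A2) holds for every $\theta_0$.

### 6.2 Adaptive samplers

The supremum in (2) covers any mixture that an adaptive scheme can produce. Suppose a scheme adds a bounded number of normals per iteration, as do the sampler of Giordani and Kohn (2008) and kernel density proposals. After $\exp\{o(d^2/n)\}$ iterations, its proposal is still subject to the bound for $r=0$.

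A low acceptance rate forces a high inefficiency factor. For a set of posterior probability $1/2$, the indicator has first autocorrelation $\varrho_1\ge1-2\operatorname{acc}(q)$. Jensen's inequality for the spectral measure shows that its inefficiency factor is at least $(1+\varrho_1)/(1-\varrho_1)\ge1/\operatorname{acc}(q)-1$.

### 6.3 Variational inference

By (3), removing any fixed fraction of the divergence left by the best normal requires $\log N$ of order $d^2/n$, and this order suffices for any fraction below one. A method that adds one component per step therefore needs exponentially many steps.

## 7 Conclusion

For regression posteriors satisfying (A1)–(A4), mixtures of normals begin to improve on one normal at $\exp\{\Theta(d^2/n)\}$ components, and equation (1) gives the best improvement on that scale. It is obtained by making each component's covariance depend on its location, and it is limited by the kurtosis that this dependence creates.

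## Appendix 1: Estimates for the design

Below, $C$ and $c$ are positive constants, and $\ell$ is a quantity bounded by a fixed power of $\log n$. All three may change from line to line. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. By (A4), $\ell s^t\to0$ for every $t>0$, and
$$\sigma\ge c,\qquad \Lambda\asymp s^2d,\qquad \sigma^2\asymp s^2\Lambda,\qquad n\le Cd^{3/2}.$$

We use the standard results on Gaussian matrices, sample covariances, Bernstein's inequality and the matrix Khintchine inequality in Vershynin (2018). Let $R_k$ be $R$ evaluated at the $k$th coordinate vector, and let $R^*(A)=(\operatorname{tr}R_kA)_{k\le d}$. Let $I(w)$ be the set of the $d$ indices with the largest $|w_{[i]}|$. Let $R^\circ(w)$ be the part of the sum $R(w)$ over $i\notin I(w)$.

**Lemma 1.** *With probability tending to one, the following hold for all vectors $w$ and symmetric matrices $A$.*

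*(a) $\|\sum_{i\in I}e_ie_i^T\|\le\ell$ whenever $|I|\le d$. Hence $\sum_{i\in I(w)}w_{[i]}^2\le\ell|w|^2$, and $|w_{[i]}|\le\ell|w|/\sqrt d$ for $i\notin I(w)$.*

*(b) $\|R^\circ(w)\|\le\ell|w|/\sqrt d$. Hence $\|R(w)\|\le\ell(|w|/\sqrt d+s\max_i|w_{[i]}|)$.*

*(c) The covariance matrix $G$ of $\zeta$ under $\gamma$ satisfies $w^TGw=2\|R(w)\|_F^2$. It is a sum $G_1+G_2$ of symmetric matrices with $\|G_1-I\|=o(1)$ and $\|G_2\|_F\le\log n$.*

*(d) $\sum_k\operatorname{tr}(R_kAR_kA)=s^2\sum_ic_i^2(e_i^TAe_i)^2+O(\ell d^{-1/2}\|A\|_F^2)$.*

**Proof.** With probability tending to one, $\|\sum_ie_ie_i^T\|\le C/s^2$ and $\max_{i\ne j}|e_i\cdot e_j|\le\ell/\sqrt d$.

(a) A $d\times d$ standard Gaussian matrix has norm above $2\sqrt d+t$ with probability at most $e^{-t^2/2}$. Take $t^2=4d\log n$ and a union bound over at most $n^d$ sets. The Gaussian vectors defining the $e_i$ all have squared length at least $d/2$ with probability tending to one.

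(b) Let $[t]_B$ denote $t$ clipped to $[-B,B]$. Fix $|u|\le\sqrt d$ and $|v|=1$. The variables $c_i[u_{[i]}]_1v_{[i]}^2$ are independent and symmetric, with subexponential norm at most $C/d$. Their sum is thus at most $C(\sqrt{nt}+t)/d$ in absolute value, except with probability $2e^{-t}$. Taking $t=Cd\log n$, a $1/n$-net for $u$ and a $1/4$-net for $v$ gives
$$\sup_{|u|\le\sqrt d}\Big\|s\sum_ic_i[u_{[i]}]_1e_ie_i^T\Big\|\le\ell .$$
By (a), there is $B\le\ell|w|/\sqrt d$ such that $u=w/B$ has $|u|\le\sqrt d$ and no index outside $I(w)$ is clipped. The indices in $I(w)$ contribute at most $s\ell$ to the display. This proves (b).

(c) We have $G=2s^2\sum_{i,j}c_ic_j(e_i\cdot e_j)^2e_ie_j^T$. The terms with $i=j$ form a sample covariance matrix $G_1$ of isotropic subgaussian vectors, and $d/n\to0$. The term for a pair $\{i,j\}$ is odd in $e_i$ and in $e_j$, so distinct pairs are uncorrelated. Hence $E\|G_2\|_F^2\le Cs^4n^2/d^2=C$.

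(d) The left side equals $s^2\sum_{i,j}c_ic_j(e_i\cdot e_j)(e_i^TAe_j)^2$. It suffices to show that
$$\Psi=s^2\sum_{i\ne j}c_ic_j(e_i\cdot e_j)\,(e_ie_i^T)\otimes(e_je_j^T)$$
has norm at most $\ell/\sqrt d$. Multiplying the $e_i$ by independent signs $\varepsilon_i$ leaves their law unchanged and inserts $\varepsilon_i\varepsilon_j$ in the sum. Condition on everything except the signs.

By decoupling (de la Peña and Giné 1999, Theorem 3.1.1), replacing $\varepsilon_j$ by an independent copy $\varepsilon_j'$ costs a constant factor in $E\|\Psi\|$. The matrix Khintchine inequality shows that $M_i=\sum_{j\ne i}\varepsilon_j'c_j(e_i\cdot e_j)e_je_j^T$ satisfies $E\max_i\|M_i\|\le\ell/(s\sqrt d)$. Apply it again to $\sum_i\varepsilon_ic_i(e_ie_i^T)\otimes M_i$, whose variance matrix has norm at most $Cs^{-2}\max_i\|M_i\|^2$. This gives $E\|\Psi\|\le\ell/\sqrt d$, and Markov's inequality finishes the proof. ∎

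From now on the data are fixed, and $E$, var and cov refer to $z\sim\gamma$, unless we say otherwise. A set is *rare* if its $\gamma$-measure is $O(n^{-k})$ for every $k$. A rare set contributes $O(n^{-k})$ to the mean of any function bounded by $n^C(1+|z|)^C$. By hypercontractivity (Janson 1997, Theorem 6.7), a polynomial of bounded degree is at most $\ell$ times its $L^2$ norm outside a rare set.

**Lemma 2.** *On the event of Lemma 1:*

*(a) $\operatorname{var}U\to3$, $\operatorname{var}W\to2$ and $\operatorname{cov}(U,W)=0$.*

*(b) There is a closed set $\mathcal T$ with rare complement on which*
$$\max_i|z_{[i]}|\le\log n,\qquad \max_i|\zeta_{[i]}|+\|R(z)\|+\|R(\zeta)\|\le\ell,$$
$$|z|^2=d+o(d),\qquad|\zeta|^2=d+o(d),\qquad z\cdot\zeta=o(d),$$
*and on which $|g|+|\nabla g|+\sqrt d\,\|\nabla^2g\|\le\ell$ for $g=U$ and $g=W$. Also $\|\nabla^2P_0\|\le\ell$.*

**Proof.** (a) Direct calculation gives $\operatorname{var}U=3\operatorname{tr}G/d$. Wick's formula gives
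$$d\operatorname{var}W=2\|G\|_F^2+16\sum_{k,l}\operatorname{tr}(R_kR_lR_kR_l).$$
By Lemma 1(c), $\operatorname{tr}G$ and $\|G\|_F^2$ are $d+o(d)$. By Lemma 1(b), $\sum_l(e_i^TR_le_i)^2=|R(e_i)e_i|^2\le\ell s^2$. Lemma 1(d) then bounds the double sum by $\ell s^4n+\ell\sqrt d=o(d)$. Different Hermite orders are uncorrelated.

(b) The bounds on $z_{[i]}$ and $|z|$ are standard. Since $\|G\|\le\ell$, hypercontractivity gives $\max_i|\zeta_{[i]}|\le\ell$ and $|\zeta|\le\ell\sqrt d$ outside a rare set. Lemma 1(b) then bounds $R(z)$ and $R(\zeta)$.

The gradients of $z\cdot\zeta$ and $|\zeta|^2$ are $\zeta+2R(z)z$ and $4R(z)\zeta$. By the Gaussian Poincaré inequality both functions have variance at most $\ell d$. Their means are $0$ and $\operatorname{tr}G$, so hypercontractivity gives the second display. It also bounds $U$, $W$ and their gradients. Finally,
$$\sqrt d\,\nabla^2U=6R(z),\qquad\nabla^2|\zeta|^2=8R(z)^2+4R(\zeta),\qquad\nabla^2P_0=E\nabla^2|\zeta|^2,\tag{6}$$
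which gives the bounds on the Hessians. ∎

## Appendix 2: Proofs

Let $g$ be a polynomial with $\operatorname{var}g=O(\sigma^2)$. We say that a function $f$ has *slope* $g$ if, for all $z$ and $v$,
$$|f(z+v)-f(z)-\nabla g(z)\cdot v|\le\delta|v|^2+\Omega(z),\tag{7}$$
where $\delta\to0$, $\Omega\ge0$ and $E\Omega=o(\sigma^2)$. This relation is preserved by fixed linear combinations. We say that a density $p$ has slope $g$ if $\log(p/\gamma)$ does.

The next lemma is related to the second order Poincaré inequalities of Chatterjee (2009), but it also applies at the exponential scale needed when $\sigma\to\infty$.

**Lemma 3.** *Let $t$ be a fixed real number.*

*(a) If $f$ has slope $g$, then $\log Ee^f=Ef+\frac12\operatorname{var}g+o(\sigma^2)$.*

*(b) If the density $p$ has slope $g$ and $f$ has slope $h$, then*
$$\log E_pe^{tf}=tEf+t\operatorname{cov}(g,h)+\tfrac12t^2\operatorname{var}h+o(\sigma^2).$$

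*(c) If densities $p,p'$ have slopes $g,g'$, and $\tau^2=\operatorname{var}(g-g')$, then*
$$\log\int p^{1-t}p'^{\,t}=-\tfrac12t(1-t)\tau^2+o(\sigma^2),\qquad \mathrm{KL}(p\|p')=\tfrac12\tau^2+o(\sigma^2).$$
*Also $p(S)\le e^{C\sigma^2}\gamma(S)^{1/2}$ for every measurable set $S$.*

**Proof.** Let $B_t$ be Brownian motion in $\mathbb R^d$. The formula of Boué and Dupuis (1998) states that
$$\log Ee^{f(B_1)}=\sup_uE\Big\{f\Big(B_1+\int_0^1u_t\,dt\Big)-\frac12\int_0^1|u_t|^2dt\Big\},$$
where $u$ ranges over progressively measurable square integrable processes. It holds when $e^{f}$ and the negative part of $f$ are integrable (Hariya and Watanabe 2022). Condition (7) ensures this for large $n$.

Let $u_t^*=E\{\nabla g(B_1)\mid B_t\}$. The Clark-Ocone formula gives $E\int|u_t^*|^2dt=\operatorname{var}g$. For $v=\int u_t\,dt$ we have $E\{\nabla g(B_1)\cdot v\}=E\int u_t^*\cdot u_t\,dt$ and $|v|^2\le\int|u_t|^2dt$. By (7), the supremum is at most $Ef+E\Omega+\operatorname{var}g/(2-4\delta)$. The choice $u=u^*$ shows that it is at least $Ef-E\Omega+(\frac12-\delta)\operatorname{var}g$. This proves (a).

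Part (b) and the first formula in (c) follow by applying (a) to linear combinations. The left side of that formula is convex in $t$, with derivative $-\mathrm{KL}(p\|p')$ at zero, which gives the second formula. Taking $p'=\gamma$ and $t=-1$ gives $\int p^2/\gamma\le e^{C\sigma^2}$. The last claim follows by Cauchy-Schwarz. ∎

The next proof uses the observation of Katsevich and Rigollet (2024) that the Gaussian variational approximation cancels the first two Hermite orders.

**Lemma 4.** *With probability tending to one, there are affine coordinates $z$ and a density $\tilde\pi$ with the following properties.*

*(a) $\|\pi-\tilde\pi\|_1\le e^{-d}$. Moreover $|\log(\tilde\pi/\pi)|$ is at most $e^{-d}$ for $|z|\le2\sqrt d$, and at most $n^C(1+|z|^2)$ everywhere.*

*(b) $\tilde\pi$ has slope $g_\pi$.*

**Proof.** The matrix $\mathcal J=E(L''x_ix_i^T)$ equals $\operatorname{diag}(J_1,J,\dots,J)$ for a constant $J_1>0$. Put $t=(n\mathcal J)^{1/2}(\theta-\theta_0)$ and $\tilde x_i=(n\mathcal J)^{-1/2}x_i$. Let $V(t)$ be the negative log posterior, with $V(0)=0$.

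The prior contributes $O(d/\sqrt n)$ to $\nabla V(0)$ and $O(d/n)$ to $\nabla^2V$. With probability tending to one, therefore, $|\nabla V(0)|\le\sqrt d\log n$ and $\|\nabla^2V(0)-I\|=o(1)$. As in Lemma 1, we may also assume that, for $|I|\le d$ and $i\ne j$,
$$\Big\|\sum_i\tilde x_i\tilde x_i^T\Big\|\le C,\quad\Big\|\sum_{i\in I}\tilde x_i\tilde x_i^T\Big\|\le\ell s^2,\quad|\tilde x_i|\le Cs,\quad|\tilde x_i\cdot\tilde x_j|\le\frac{\ell s^2}{\sqrt d}.$$

Let $t_0=\sqrt d\log^2n$. If $|t|\le2t_0$, at most $\ell d$ indices have $|\tilde x_i\cdot t|>1/\log n$. Since $L''$ is bounded and Lipschitz,
$$\|\nabla^2V(t)-\nabla^2V(0)\|\le C/\log n+\ell s^2=o(1).$$
Write $V(t)=\nabla V(0)\cdot t+|t|^2/2+V_1(t)$. Define $\tilde V$ by multiplying $V_1$ by $\chi(|t|/t_0)$, where $\chi$ is smooth, equals one on $[0,1]$ and vanishes beyond $2$. Then $\|\nabla^2\tilde V-I\|=o(1)$ uniformly on $\mathbb R^d$. Let $\tilde\pi\propto e^{-\tilde V}$.

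Choose $\mu$ and a positive definite $S$ to minimize $E\tilde V(\mu+Sz)-\log\det S$. The first order conditions are $E\nabla\tilde V=0$ and $E\nabla^2\tilde V=S^{-2}$. They give $\|S-I\|=o(1)$ and $|\mu|\le C\sqrt d\log n$. Our coordinates are defined by $t=\mu+Sz$.

(a) By convexity, $V$ and $\tilde V$ exceed $t_0|t|/4$ for $|t|\ge t_0$. The integrals of $e^{-V}$ and $e^{-\tilde V}$ over that region are at most $\exp(-t_0^2/8+Cd\log n)$. On its complement the two functions agree, and their integral is at least $\exp(-Cd\log n)$. Both $|V|$ and $|\tilde V|$ are at most $n^C(1+|t|^2)$, and (a) follows.

(b) We have $\tilde\pi\propto\gamma e^F$ with $F(z)=|z|^2/2-\tilde V(\mu+Sz)$. Here $\|\nabla^2F\|=o(1)$ uniformly, $E\nabla F=0$ and $E\nabla^2F=0$. For $|z|\le2\sqrt d$,
$$\nabla^3F=-S^{\otimes3}\sum_iL'''(y_i,x_i\cdot\theta_0+\tilde x_i\cdot t)\,\tilde x_i^{\otimes3},$$
and elsewhere $\|\nabla^3F\|_F\le n^C$. We compare this tensor with $\nabla^3g_\pi=\sqrt2\,\kappa s^3\sum_ic_ie_i^{\otimes3}$, whose norm is $O(\sigma)$, in three steps.

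First, the matrix with entries $(\tilde x_i\cdot\tilde x_j)^3$ has absolute row sums at most $\ell s^6$, because $n\le Cd^{3/2}$. Setting $t=0$ in the sum thus changes it by a tensor of squared norm at most $\ell s^6\sum_i(\tilde x_i\cdot t)^2\le\ell s^6d=o(\sigma^2)$.

Second, replace $\tilde x_i$ by $sJ^{-1/2}e_i$. As a function of the data, the change is a sum of independent tensors with total variance $O(ns^6/d)$. Its mean has nonzero entries only at permutations of $(1,k,k)$, each of size $O(n^{-1/2})$. Its squared norm is therefore $o_p(\sigma^2)$.

Third, replacing $S$ by $I$ changes the result by $o(\sigma)$.

Two applications of the Poincaré inequality now give
$$E|\nabla(F-g_\pi)|^2\le E\|\nabla^3(F-g_\pi)\|_F^2=o(\sigma^2).$$
Taylor's theorem yields (7), with $\Omega=|\nabla(F-g_\pi)|^2/\delta$ and $\delta\to0$ slowly. ∎

**Lemma 5.** *Let $(\alpha,\beta)\in\mathcal D(r_0)$ be fixed, with $\beta>0$.*

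*(a) The density $q_\infty$ of Section 4 has slope $g_{\alpha,\beta}$.*

*(b) If $\log N/\Lambda\to r>r_0$, the mean of $\mathrm{KL}(q_N\|q_\infty)$ over $\xi_1,\dots,\xi_N$ is at most $e^{-c\Lambda}$.*

**Proof.** We have $a,b=O(s)$ and $\|\nabla^2P\|\le\ell s^2$. For $\xi\in\mathcal C$, the precision matrix of $\phi_\xi$ is $I-2bR(\xi)+\nabla^2P=I+o(1)$. Let $K(p)=\log\int_{\mathcal C}e^{\xi\cdot p}\gamma(\xi)\,d\xi$. Then $q_\infty\propto\gamma e^f$, where $f=K(\psi)-P$.

(a) The set $\mathcal C$ is convex and symmetric, and $\gamma(\mathcal C/2)\to1$ by Lemma 2. For $p\in\mathcal C/2$ and any $p'$,
$$\tfrac12|p|^2+p\cdot p'+\log\gamma(\mathcal C/2)\le K(p+p')\le\tfrac12|p+p'|^2 .\tag{8}$$
For the lower bound, restrict the integral to $p+\mathcal C/2$, translate by $p$, and use Jensen's inequality.

Let $z\in\mathcal T$, $p=\psi(z)$ and $p'=av+2bR(z)v$. Then $p\in\mathcal C/2$ and $|p'|\le\ell s|v|$. By (4), $\psi(z+v)=p+p'+bR(v)v$. For $\xi\in\mathcal C$ we have $|b\,\xi\cdot R(v)v|=|b\,v^TR(\xi)v|\le C\sqrt s\,|v|^2$. Therefore
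$$K(\psi(z+v))=\tfrac12|p|^2+p\cdot p'+O(\sqrt s\,|v|^2)+o(1).\tag{9}$$
Since $p\cdot p'=\nabla(|\psi|^2/2)\cdot v$, subtracting $P(z+v)$ gives (7) on $\mathcal T$.

Using (4) at the origin and (8) with $p=0$ gives $|f(z)|\le n^C+C\sqrt s\,|z|^2$ for every $z$. So (5) is integrable, and (7) holds off $\mathcal T$ with $\Omega=n^C(1+|z|)^C$. The complement of $\mathcal T$ is rare, which proves (a).

(b) Let $(z,\xi)$ have density (5), and let $\nu$ be the marginal density of $\xi$. By Bayes' rule,
$$\iota:=\log\frac{\phi_\xi(z)}{q_\infty(z)}=\iota'-\log\frac{\nu(\xi)}{\gamma(\xi)},\qquad\iota'=\xi\cdot\psi(z)-K(\psi(z)).$$
Choose $\eta>0$ with $(1+\eta)r_0+3\eta<r$. The event $\nu(\xi)<e^{-\eta\Lambda}\gamma(\xi)$ has probability at most $e^{-\eta\Lambda}$.

By Gaussian concentration and Lemma 3(c), $z$ lies within $\sqrt\Lambda$ of some $z_0\in\mathcal T$, except with probability $e^{-c\Lambda}$. Lemma 2 gives $|\psi(z_0)|^2/2\le r_0\Lambda+o(\Lambda)$. For such $z$, applying (9) to $\psi$ and to $(1+\eta)\psi$ gives
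$$\log E(e^{\eta\iota'}\mid z)=K((1+\eta)\psi(z))-(1+\eta)K(\psi(z))\le\eta(1+\eta)r_0\Lambda+o(\Lambda).$$
Markov's inequality now yields $\Pr\{\iota>(r-\eta)\Lambda\}\le e^{-c\Lambda}$. Also $\phi_\xi\le1$, so $\iota\le n^C+|z|^2$. By Lemma 3(c), the positive part of $\iota$ has second moment at most $n^C$.

By symmetry, the mean of $\mathrm{KL}(q_N\|q_\infty)$ is the mean of $\log\{q_N(z)/q_\infty(z)\}$ with $z\sim\phi_{\xi_1}$. Jensen's inequality over $\xi_2,\dots,\xi_N$, as in Hou and Kramer (2013), bounds it by the mean of $\log(1+e^\iota/N)$. Splitting at $\iota=(r-\eta)\Lambda$ and using Cauchy-Schwarz gives (b). ∎

We now turn to arbitrary mixtures. Fix constants $\lambda_1$ and $\lambda_2$, with $\lambda_2\ge0$, and put
$$h=\sigma(\lambda_1U-\lambda_2W).$$
Let $\Pi$ project onto the eigenvectors of $G_2$ with eigenvalue above $1/\log n$. Its rank is at most $\log^4n$.

Write a normal density as $\phi=N(m,(I+A)^2)$, with $I+A$ symmetric and positive definite. Given constants $M\ge1$ and $r'$, call $\phi$ *regular* if
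$$(I+A)^2\preceq MI,\qquad\mathrm{KL}(\phi\|\gamma)\le r'\Lambda,\qquad|\Pi m|^2\le4s\Lambda .$$
Define $\omega=2(I-\Pi)R^*(A)$, $\alpha_\phi=m\cdot\omega/\Lambda$ and $\beta_\phi=|\omega|^2/\Lambda$. If $a_k$ are the eigenvalues of $A$, then
$$\mathrm{KL}(\phi\|\gamma)=\tfrac12|m|^2+\sum_k\{\tfrac12a_k^2+a_k-\log(1+a_k)\}.\tag{10}$$
In particular, a regular $\phi$ has $|m|^2+\|A\|_F^2\le2r'\Lambda$.

**Lemma 6.** *There is a function $\tilde h$, with $|\tilde h|\le\sigma^2s^{-3/2}$ and $E\tilde h=o(\sigma^2)$, such that the following hold uniformly over regular $\phi$.*

*(a) The function $f(z)=\tilde h(m+z+Az)$ has slope $h$.*

*(b) $|E_\phi\tilde h|\le\ell\sigma^2$ and $E_\phi\tilde h\le\{3\lambda_1\alpha_\phi-\lambda_2\beta_\phi+o(1)\}\sigma^2$.*

*(c) $(\alpha_\phi,\beta_\phi)\in\mathcal D(r'+o(1))$.*

**Proof.** Define $\tilde U$ and $\tilde\zeta$ like $U$ and $\zeta$, but with each $z_{[i]}$ clipped at $\pm2\log n$. Let $\tilde W=(|\tilde\zeta|^2-P_0)/\sqrt d$. Let $\tilde h$ be $\sigma(\lambda_1\tilde U-\lambda_2\tilde W)$ clipped at $\pm\sigma^2s^{-3/2}$. We first show that, for $z\in\mathcal T$ and $|w|\le\sqrt\Lambda\log^2n$,
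$$\tilde h(z+w)=h(z)+\nabla h(z)\cdot w+\tfrac12w^T\nabla^2h(z)w+O(\ell s\sigma^2).\tag{11}$$

For $i\notin I(w)$ we have $|w_{[i]}|\le\ell s$, so there is no clipping. For $i\in I(w)$, consider separately $|w_{[i]}|\le1$ and $|w_{[i]}|>1$. In both cases the clipped $H_3$ differs from the second order Taylor polynomial of $H_3$ by at most $\ell w_{[i]}^2$. The clipped $H_2$ differs from the first order Taylor polynomial of $H_2$ by an amount $\Delta_i$ with $|\Delta_i|\le\ell\min(|w_{[i]}|,w_{[i]}^2)$.

By Lemma 1(a,b), the error in the second order expansion of $\sqrt d\,\tilde U$ is
$$w^TR^\circ(w)w+O(\ell s|w|^2)=O(\ell s\Lambda).$$
Next, $\tilde\zeta(z+w)=\zeta+2R(z)w+\Delta$, where $\zeta=\zeta(z)$ and
$$\Delta=R^\circ(w)w+s\sum_{i\in I(w)}c_i\Delta_ie_i .$$
Lemma 1(a,b) gives $|\Delta|\le\ell s\sqrt\Lambda$. Because $\max_i|\zeta_{[i]}|\le\ell$,
$$\zeta\cdot\Delta-w^TR(\zeta)w=s\sum_{i\in I(w)}c_i\zeta_{[i]}(\Delta_i-w_{[i]}^2)=O(\ell s\Lambda).$$
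It follows that
$$|\tilde\zeta(z+w)|^2=|\zeta|^2+4\zeta\cdot R(z)w+4|R(z)w|^2+2w^TR(\zeta)w+O(\ell s\Lambda).$$
By (6), this is the second order expansion of $|\zeta|^2$. Multiplying the errors by $\sigma/\sqrt d$ gives $O(\ell s\sigma^2)$. On $\mathcal T$,
$$|h|+|\nabla h|\le\ell\sigma,\qquad\|\nabla^2h\|\le\ell s^2.\tag{12}$$
The right side of (11) is thus at most $\ell\sigma^2/s$ in absolute value, so the final clipping has no effect. This proves (11).

(a) Outside a rare set, $z\in\mathcal T$ and $|Az|\le\sqrt\Lambda\log n$. For such $z$ and $|v|\le\sqrt\Lambda$, apply (11) at $w_0=m+Az$ and at $w_0+(I+A)v$. By (12),
$$f(z+v)-f(z)-\nabla h\cdot v=(A\nabla h)\cdot v+O\{\ell s(\sigma^2+|v|^2)\}.$$
The first term on the right is at most $s|v|^2+|A\nabla h|^2/s$ in absolute value. Since $E\nabla h=0$, the Poincaré inequality gives
$$E|A\nabla h|^2\le\|A\|_F^2\,E\|\nabla^2h\|^2\le\ell s^2\sigma^2 .$$
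For $|v|>\sqrt\Lambda$, the bound on $\tilde h$ and (12) show that the left side of (7) is at most $C\sqrt s\,|v|^2$. On the rare set it is at most $2\sigma^2s^{-3/2}+|\nabla h|^2/s+s|v|^2$. This proves (a).

(b) Take expectations in (11) with $w=w_0$. Both $h$ and $\nabla h\cdot w_0$ have mean zero, since $h$ has Hermite order at least three. Hence
$$E_\phi\tilde h=\tfrac12E(w_0^T\nabla^2h\,w_0)+o(\sigma^2).$$
This is $O(\ell\sigma^2)$, and it is $o(\sigma^2)$ when $\phi=\gamma$. From (6) and Wick's formula,
$$\tfrac12E(w_0^T\nabla^2U\,w_0)=\frac{6\,m\cdot R^*(A)}{\sqrt d},$$
$$\tfrac12E(w_0^T\nabla^2W\,w_0)=\frac{4|R^*(A)|^2+8\sum_k\operatorname{tr}(R_kAR_kA)}{\sqrt d}.$$
For the second identity, the terms involving $m$ have mean zero. The centered matrix $8R(z)^2$ contributes $4|R^*(A)|^2+4\sum_k\operatorname{tr}(R_kAR_kA)$ to the numerator, and $4R(\zeta)$ contributes the rest.

By Lemma 1(d), the sum of traces is at least $-\ell\Lambda/\sqrt d$. By Lemma 1(c), $|R^*(A)|\le\ell\sqrt\Lambda$, so regularity gives $2m\cdot R^*(A)=m\cdot\omega+o(\Lambda)$. Also $4|R^*(A)|^2\ge|\omega|^2$. Since $\lambda_2\ge0$ and $\Lambda/\sqrt d=\sigma$, part (b) follows.

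(c) Write $A=A_1+A_2$, where $A_2$ carries the eigenvalues above $\sqrt s$. Equation (10) gives
$$\tfrac12|m|^2+(1-\sqrt s)\|A_1\|_F^2\le r'\Lambda .$$
Assume $\omega\ne0$ and let $v=\omega/|\omega|$, so that $|\omega|=2\operatorname{tr}\{R(v)A\}$. Since $\Pi v=0$, Lemma 1(c) gives $2\|R(v)\|_F^2\le1+o(1)$. By Lemma 1(a,b),
$$|\operatorname{tr}\{R(v)A_2\}|\le\|R^\circ(v)\|\operatorname{tr}A_2+\ell s\Big(\sum_{i\in I(v)}|A_2e_i|^2\Big)^{1/2}\le\frac{\ell\Lambda}{\sqrt{sd}}+\ell s\sqrt\Lambda=o(\sqrt\Lambda).$$
Thus $|\omega|\le\sqrt2\,\|A_1\|_F+o(\sqrt\Lambda)$, and $|m|^2+|\omega|^2\le\{2r'+o(1)\}\Lambda$. Cauchy-Schwarz gives $\alpha_\phi^2+\beta_\phi^2\le\{2r'+o(1)\}\beta_\phi$. ∎

The last lemma reduces arbitrary components to regular ones.

**Lemma 7.** *Fix $0<r_1<r_2$. There are constants $M$ and $c>0$ with the following property for large $n$. Let $\phi=N(m_0,\Sigma)$ and $D_\phi=\{z:\phi(z)\le e^{r_1\Lambda}\gamma(z)\}$. Then $\phi=\int\phi_m\,\nu(dm)$, where $\phi_m=N(m,\Sigma_0)$, the matrix $\Sigma_0\preceq MI$ depends on $\phi$ only through $\Sigma$, and*
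$$\int_{\{m:\ \mathrm{KL}(\phi_m\|\gamma)>r_2\Lambda\}}\phi_m(D_\phi)\,\nu(dm)\le e^{-c\Lambda}.$$

**Proof.** Let $\eta=(r_2-r_1)/2$, and choose $0<t<1/4$ with $16t(r_1+1)\le\eta$. Choose $M\ge e$ so that
$$\log(1-t+t\lambda)-t\log\lambda\ge\tfrac12\log\lambda\qquad\text{for }\lambda>M .$$
Suppose that $k$ eigenvalues of $\Sigma$ exceed $M$, and let $T\ge k$ be the sum of their logarithms. Form $\Sigma_0$ by replacing them by one, and let $\nu=N(m_0,\Sigma-\Sigma_0)$.

If $\phi(D_\phi)\le e^{-t\Lambda}$ there is nothing to prove. Otherwise, taking the product over the eigenvalues $\lambda$ of $\Sigma$,
$$e^{-t(r_1+1)\Lambda}\le\int\phi^{1-t}\gamma^t\le\prod_\lambda\frac{\lambda^{t/2}}{(1-t+t\lambda)^{1/2}}\le e^{-T/4}.$$
The last step uses that every factor is at most one. Hence $k\le T\le\eta\Lambda/4$.

Draw $m\sim\nu$ and $Z\sim\phi_m$. The densities $\phi_m$ and $\phi$ differ only in $k$ directions, so $\log\{\phi_m(Z)/\phi(Z)\}\le(T+\chi_k^2)/2$ for a chi-squared variable $\chi_k^2$. This is at most $\eta\Lambda$ except with probability $2^{k/2}e^{-\eta\Lambda/4}\le e^{-\eta\Lambda/8}$. Outside that event, $Z\in D_\phi$ implies
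$$\log\{\phi_m(Z)/\gamma(Z)\}\le(r_2-\eta)\Lambda.\tag{13}$$

Given $m$, write $Z=m+\Sigma_0^{1/2}z$ and $K_m=\mathrm{KL}(\phi_m\|\gamma)$. The left side of (13) equals $K_m+Q$, where
$$Q=m\cdot\Sigma_0^{1/2}z+\tfrac12\{z^T(\Sigma_0-I)z-\operatorname{tr}(\Sigma_0-I)\}.$$
By (10) and $\Sigma_0\preceq MI$, we have $|m|^2+\|\Sigma_0-I\|_F^2\le CK_m$. Therefore $\log Ee^{-uQ}\le Cu^2K_m$ for $0\le u\le1/(2M)$. If $K_m>r_2\Lambda$, then (13) forces $Q\le-\eta K_m/r_2$. This has probability at most $e^{-cK_m}$. ∎

**Proof of Theorem 1.** Fix a sequence of data sets in the events of Lemmas 1 and 4, and use the coordinates of Lemma 4. By passing to subsequences, we may assume that $\sigma$ converges in $(0,\infty]$. Call a quantity *negligible* if it is $O\{\exp(-c\sigma^2/s)\}$. This includes $e^{-cs\Lambda}$, $e^{-c\Lambda}$ and $e^{-d}$.

Changing the target or the proposal changes the acceptance rate by at most twice the $L^1$ distance. Negligible changes therefore do not affect (2).

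*The bounds are attained.* If $r>0$, take $(\alpha,\beta)$ in the interior of $\mathcal D(r)$. It lies in some $\mathcal D(r_0)$ with $r_0<r$, so Lemma 5 applies. If $r=0$, take $\alpha=\beta=0$ and $q_N=q_\infty=\gamma$. By Lemma 2,
$$\tau^2:=\operatorname{var}(g_\pi-g_{\alpha,\beta})=\{(1-\sqrt3\,\alpha)^2+\beta^2/2+o(1)\}\sigma^2.$$
Let $Z\sim\tilde\pi$ and $Z'\sim q_\infty$ be independent, and put
$$\Gamma=\log\frac{\tilde\pi(Z)q_\infty(Z')}{\tilde\pi(Z')q_\infty(Z)}.$$
The acceptance rate for this pair is $E\min(1,e^{-\Gamma})$. Lemma 3(c) gives $\log Ee^{-t\Gamma}=-t(1-t)\tau^2+o(\sigma^2)$ for every real $t$.

If $\sigma$ is bounded, $\Gamma$ is asymptotically $N(\tau^2,2\tau^2)$, and the rate is $2\Phi(-\tau/\sqrt2)+o(1)$. If $\sigma\to\infty$, the same formula and Chernoff's bound show that $\Gamma/\sigma^2\to0$ in probability under the law tilted by $e^{-\Gamma/2}$. The rate is then
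$$E(e^{-\Gamma/2}e^{-|\Gamma|/2})=\exp\{-\tau^2/4+o(\sigma^2)\}.$$
In both cases it equals $2\Phi(-\{\tau+o(\sigma)\}/\sqrt2)$. By Lemma 5(b) and Pinsker's inequality, some realization of $q_N$ is at negligible distance from $q_\infty$. Its acceptance rate for $\pi$ has the same form.

The mean of $q_N$ is $q_\infty$. Hence the mean of $\mathrm{KL}(q_N\|\pi)$ is $\mathrm{KL}(q_\infty\|\pi)$ plus the mean of $\mathrm{KL}(q_N\|q_\infty)$. Lemmas 3(c) and 4(a) give
$$\mathrm{KL}(q_\infty\|\pi)=\mathrm{KL}(q_\infty\|\tilde\pi)+o(1)=\tau^2/2+o(\sigma^2).$$
So some realization has divergence at most $\tau^2/2+o(\sigma^2)$. Letting $(\alpha,\beta)$ approach the minimizer in (1) proves one inequality in each of (2) and (3).

*No mixture does better.* Let $(\alpha_*,\beta_*)$ be that minimizer, and write $\rho=\rho(r)$. Take $h=g_\pi-g_{\alpha_*,\beta_*}$, so that $\lambda_1=1/\sqrt3-\alpha_*$ and $\lambda_2=\beta_*/2\ge0$. The first order condition for a minimum over the convex set $\mathcal D(r)$ is
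$$3\lambda_1\alpha-\lambda_2\beta\le\mu:=3\lambda_1\alpha_*-\lambda_2\beta_*\qquad\text{on }\mathcal D(r).\tag{14}$$
In particular $\mu\ge0$. Lemma 2 gives $\operatorname{var}h/\sigma^2\to\rho^2$ and $\operatorname{cov}(h,g_\pi)/\sigma^2\to\mu+\rho^2$. By Lemma 3(b), and Lemma 6 with $\phi=\gamma$,
$$\log E_{\tilde\pi}e^{t\tilde h}=\{t(\mu+\rho^2)+t^2\rho^2/2+o(1)\}\sigma^2.\tag{15}$$

Let $q\in\mathcal M_N$ have components $\phi_j$. Fix $0<\eta<1$. Use Lemma 7 with $r_1=r+\eta$ and $r_2=r+2\eta$, and define regularity with its $M$ and with $r'=r_2$. Put
$$D=\{z:|\Pi z|^2\le s\Lambda\}\cap\bigcap_jD_{\phi_j}.$$
Markov's inequality gives $\gamma(D_{\phi_j}^c)\le e^{-r_1\Lambda}$, and $\Pi$ has rank at most $\log^4n$. Thus $\gamma(D^c)$ is negligible. By Lemmas 3(c) and 4, so is $\pi(D^c)$.

Decompose each $\phi_j$ as in Lemma 7. A resulting normal with $|\Pi m|^2>4s\Lambda$ gives $D$ probability at most $e^{-s\Lambda/(2M)}$. Hence $q=q_0+q_1$ with $q_0,q_1\ge0$, where $q_0(D)$ is negligible and $q_1$ is a mixture of regular normals with total weight at most one. For each regular $\phi$, Lemmas 3(a) and 6 and inequality (14) give, uniformly,
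$$\log E_\phi e^{t\tilde h}=tE_\phi\tilde h+\{t^2\rho^2/2+o(1)\}\sigma^2,\qquad E_\phi\tilde h\le(\mu+C\eta)\sigma^2.\tag{16}$$
The constant $C$ here does not depend on $\eta$.

For any function $H$, and independent $Z\sim\pi$ and $Z'\sim q$,
$$\operatorname{acc}(q)\le2\Pr\{H(Z)\le H(Z')\}.$$
To see this, bound the minimum in the definition of acc by its first entry where $H(z)\le H(z')$, and by its second entry elsewhere. Take $H=\tilde h$ on $D$ and $H=-\infty$ off $D$. Up to a negligible term,
$$\operatorname{acc}(q)\le2\sup_{\phi\text{ regular}}\Pr\{\tilde h(Z)\le\tilde h(Z_\phi)\},$$
where now $Z\sim\tilde\pi$ and $Z_\phi\sim\phi$ are independent.

If $\sigma$ is bounded, (15) and (16) show that $\tilde h(Z)-\tilde h(Z_\phi)$ is asymptotically normal, with variance $2\rho^2\sigma^2$ and center at least $(\rho^2-C\eta)\sigma^2$. Therefore
$$\operatorname{acc}(q)\le2\Phi\Big(-\frac{(\rho^2-C\eta)\sigma}{\sqrt2\,\rho}\Big)+o(1).$$
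If $\sigma\to\infty$, use (15) with $t=-1/2$ and (16) with $t=1/2$ to obtain
$$\operatorname{acc}(q)\le\exp[-\{\rho^2/4-C\eta-o(1)\}\sigma^2].$$
These bounds are uniform in $q$. Letting $\eta\to0$ completes the proof of (2).

For (3), let $B=\sigma^2/\sqrt s$. Take $H=\max(\tilde h,-B)$ on $D$ and $H=-B$ off $D$. A negligible quantity remains negligible after multiplication by $e^B$, so (15) gives
$$\log E_\pi e^{-H}\le\{-\mu-\rho^2/2+o(1)\}\sigma^2 .$$
For regular $\phi$, equation (16) and the bound $|E_\phi\tilde h|\le\ell\sigma^2$ give
$$E_\phi H\le E_\phi\tilde h+e^{-B}E_\phi e^{-\tilde h}\le(\mu+C\eta)\sigma^2+o(1).$$
Also $\int Hq_0\le\sigma^2s^{-3/2}q_0(D)=o(1)$. The Gibbs variational inequality now gives
$$\mathrm{KL}(q\|\pi)\ge-E_qH-\log E_\pi e^{-H}\ge\{\rho^2/2-C\eta-o(1)\}\sigma^2 .$$
Letting $\eta\to0$ completes the proof of (3). ∎

**Proof of Theorem 2.** The single normal $\gamma$ attains the stated values. For the converse, choose $r$ with $\log N\le r\Lambda$, and repeat the last argument with $h=g_\pi$. Then (15) holds with $\mu=0$ and $\rho=1$.

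The vector $\omega$ depends on a component only through its covariance matrix. At most $N'$ unit vectors $v=\omega/|\omega|$ therefore arise. Intersect $D$ with the sets $\{|v\cdot z|\le\eta\sqrt\Lambda\}$. This adds at most $2N'e^{-\eta^2\Lambda/2}$ to $\gamma(D^c)$, which is negligible.

A normal from Lemma 7 with $|v\cdot m|>2\eta\sqrt\Lambda$ now gives $D$ negligible probability, so we move it into $q_0$. By Lemma 6(c), the remaining regular normals have $|\alpha_\phi|\le C\eta$. Lemma 6(b) then gives (16) with $\mu=0$ and $\rho=1$. The rest of the proof is unchanged. ∎
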